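# Artificial data from the nearest neighbor rule and the geometry of the design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density of $Y=m(X)$ is to be estimated from $n$ observations of $(X,Y)$ and $N$ further observations of $X$, where $m$ is only measurable. Each further observation receives the response of its nearest neighbor, and a kernel estimate with the usual bandwidths is applied to these artificial responses. We ask for which distributions $\mu$ of $X$ this estimate is $L_1$-consistent whatever $m$ is. We determine the worst asymptotic $L_1$-error exactly, for every $\mu$. We then show that, if $\mu$ has positive dimension, this error vanishes along almost all sample sizes if and only if $\mu$ looks like Lebesgue measure on a linear subspace at almost all scales. Necessity holds without any assumption on $\mu$. In particular, the estimate is consistent for every $m$ if $X$ has a density on $\mathbb R^d$ or on a submanifold, and it is inconsistent for some $m$ if $X$ has the Cantor distribution.

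*AMS classification:* Primary 62G07; secondary 62G20, 28A75.

*Key words and phrases:* Density estimation, $L_1$-error, nearest neighbor, Voronoi cell, tangent measure.

## 1 Introduction

Consider an i.i.d. sequence $X,X_1,X_2,\dots$ with distribution $\mu$ on $\mathbb R^d$, and a Borel function $m$ for which $Y=m(X)$ has a density $f$. This forces $\mu$ to be non-atomic, which we assume throughout. We observe $X_1,\dots,X_{n+N}$, where $N=N(n)$, but $Y_i=m(X_i)$ only for $i\le n$. Devroye, Felber and Kohler (2013) proposed to compute a regression estimate $m_n$ from the $n$ labelled pairs and to smooth the artificial responses:

$$\hat f_n(y)=\frac1{Nh_n}\sum_{i=1}^N K\Big(\frac{y-m_n(X_{n+i})}{h_n}\Big),\qquad K=\tfrac12 1_{[-1,1]}. \tag{1}$$

They prove consistency when $|m_n-m|$ is of smaller order than $h_n$ outside a set of small measure. In passing, they ask whether it is an obstacle that the nearest neighbor estimate takes only finitely many values.

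In this paper $m_n$ is that estimate: $m_n(x)=Y_i$ if $X_i$ is closest to $x$ among $X_1,\dots,X_n$ in the Euclidean norm, with ties going to the smallest index. The bandwidths are deterministic and satisfy only

$$h_n\to0,\qquad \min(n,N)\,h_n\to\infty. \tag{2}$$

Our question is: *for which $\mu$ is (1) consistent for every $m$?*

The kernel density estimate is universally consistent (cf. Devroye (1983)), and so is the nearest neighbor rule for noiseless data. One might therefore expect the answer to be "for all $\mu$". The two singular designs in the introduction of Devroye, Felber and Kohler (2013) turn out to lie on opposite sides. For the uniform distribution on the diagonal of the unit square, (1) is always consistent. For the Cantor distribution and any bandwidths satisfying (2), there is an $m$ such that $Y$ is uniform and (1) is inconsistent. The cause is that the nearest neighbor of $X$, although close to $X$, need not have nearly the distribution of $X$ in total variation. We show that this is decided by the local geometry of $\mu$.

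Density estimation with artificial data has been developed in several directions (cf., e.g., Felber, Kohler and Krzyżak (2015), Butler, Jakeman and Wildey (2018), Ditkowski, Fibich and Sagiv (2020) or Kohler and Krzyżak (2021)). These papers control the error of the density estimate through the error of the surrogate for $m$. Our results need no such bound. The closest earlier result is Theorem 1 (i) of Devroye, Györfi, Lugosi and Walk (2017): if $\mu$ has a density, then $n$ times the expected measure of the Voronoi cell centered at $x$ tends to one for $\mu$-almost all $x$. Our sufficient conditions extend their argument to singular $\mu$. The main work is the converse.

The converse is in the spirit of Marstrand (1964) and Preiss (1987), where the hypothesis is that the mass of a small ball is asymptotically a power of its radius. Here we know only how often a point is chosen as a neighbor, and we assume no density bounds and no doubling condition. We use the distributions of tangent measures of Mörters and Preiss (1998) and Hochman (2010), and prove the properties we need. The last step of the proof leads to measures that are symmetric in the sense of Mattila and Preiss (1995), and borrows the use of analyticity from Kirchheim and Preiss (2002).

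Section 2 gives the worst case error and Section 3 the geometric criterion. Examples follow in Section 4 and open problems in Section 5. Both theorems are proved in the Appendix.

## 2 The worst case error

Let $S_i$ be the set of points whose nearest neighbor is $X_i$. The nearest neighbor of $X$ has the density

$$\rho_n(x)=\sum_{i=1}^n\mathbf E\{\mu(S_i)\mid X_i=x\}$$

with respect to $\mu$. Set

$$\Delta_n=\int|\rho_n-1|\,d\mu=2\int(1-\rho_n)_+\,d\mu .$$

**Theorem 1** *Assume (2).*

(i) *For every $m$ such that $Y$ has a density $f$,*
$$\mathbf E\int|\hat f_n-f|\le\Delta_n+o(1).$$

(ii) *For every infinite set $\mathcal N\subseteq\mathbb N$ there is an $m$ such that $Y$ is uniform on $[0,1]$ and*
$$\limsup_{n\in\mathcal N}\mathbf E\int|\hat f_n-f|=\limsup_{n\in\mathcal N}\Delta_n .$$

We call $\mu$ *good along* $\mathcal N$ if $\mathbf E\int|\hat f_n-f|\to0$ along $\mathcal N$ for every $m$ such that $Y$ has a density. By Theorem 1 this means that $\Delta_n\to0$ along $\mathcal N$, so it does not depend on $N$ or $h_n$. If $\mathcal N=\mathbb N$, we call $\mu$ *good*.

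We call $\mu$ *good for almost all sample sizes* if it is good along a set of logarithmic density one, that is, with $\sum_{n\le k,\,n\notin\mathcal N}1/n=o(\log k)$. Since $\Delta_n\le2$, this is equivalent to

$$\sum_{n\le k}\frac{\Delta_n}{n}=o(\log k)\quad(k\to\infty). \tag{3}$$

**Remark 1.** Combining (1) with a consistent estimate based on the real responses, which receives a fixed weight $w<1$, does not remove the error. The worst asymptotic error becomes $(1-w)\limsup\Delta_n$.

## 3 The geometric criterion

We write $B(x,r)$ for closed balls and $B^\circ(x,r)$ for open balls. Let $\chi(y)=(1-|y|)_+$. For a Radon measure $\nu$ put

$$a_\nu(x,r)=\int\chi\Big(\frac{y-x}r\Big)\,\nu(dy),\qquad \nu^{x,r}(A)=\frac{\nu(x+rA)}{a_\nu(x,r)} .$$

Thus $\nu^{x,r}$ is the view of $\nu$ from $x$ at scale $r$. It is defined when $a_\nu(x,r)>0$, in particular for $x\in\operatorname{supp}\nu$. It belongs to the space $\mathcal M$ of Radon measures with $\int\chi\,d\nu=1$, which we equip with a metric for vague convergence.

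A measure in $\mathcal M$ is *flat* if it is a multiple of Lebesgue measure on a linear subspace. We allow dimension zero, which gives the point mass $\delta_0$. The flat measures form a compact set $\mathcal F$. Let $U$ be uniform on $[0,1]$ and independent of $X$, and set

$$\nu_L=\mu^{X,\exp(-LU)} .$$

We call $\mu$ *flat at almost all scales* if $\operatorname{dist}(\nu_L,\mathcal F)\to0$ in probability as $L\to\infty$. Finally, let

$$\underline\dim(\mu,x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}.$$

We can now state the main result.

**Theorem 2** *Let $\mu$ be any non-atomic distribution on $\mathbb R^d$.*

(i) *If $\mu$ is good for almost all sample sizes, then $\mu$ is flat at almost all scales.*

(ii) *The converse holds if $\underline\dim(\mu,x)>0$ for $\mu$-almost all $x$.*

(iii) *If, for $\mu$-almost all $x$, $\mu^{x,r}$ converges as $r\to0$ to a flat measure other than $\delta_0$, then $\mu$ is good.*

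**Corollary 1** (i) *If $\mu$ has a density, then $\mu$ is good. So is every countable mixture of distributions with densities on $C^1$ submanifolds of positive dimensions.*

(ii) *If $\underline\dim(\mu,x)=d$ for $\mu$-almost all $x$, then $\mu$ is good for almost all sample sizes, even if it is singular.*

**Proof.** In (i), the differentiation theorem for Radon measures (cf. Mattila (1995), Chapter 2) shows that, at almost every $x$, $\mu^{x,r}$ converges to the flat measure on a tangent space.

For (ii), let $I_j$ be the dyadic cube of side $2^{-j}$ containing $X$, and let $H_j=\mathbf E\log_2(\mu(I_0)/\mu(I_j))$. The increments of $H_j$ lie in $[0,d]$, and $H_j/j\to d$ by Fatou's lemma. Hence, for fixed $l$, $2dl-(H_{j+2l}-H_j)\to0$ in Cesàro mean. This quantity is the expected Kullback–Leibler divergence from uniformity of the conditional distribution on the $2^{2dl}$ subcubes of $I_j$. By Pinsker's inequality, for most $j$ and with probability close to one, these subcubes have nearly equal masses.

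If $2^{-j-l-1}<r\le2^{-j-l}$, then $B(X,Rr)\subseteq I_j$ outside a further event of probability $O(R2^{-l})$. Letting $l\to\infty$, we see that $\nu_L$ tends in probability to normalized Lebesgue measure. Now apply Theorem 2 (ii). □

**Remark 2.** Let $X$ be uniform on $[0,1]^d$ with $d\ge3$, and let $h_n=n^{-1/3}$. Even for non-constant linear $m$, the nearest neighbor error is of order $n^{-1/d}\ge h_n$, so the condition of Devroye, Felber and Kohler (2013) fails. Corollary 1 gives consistency for every $m$ such that $Y$ has a density.

## 4 Designs with independent digits

Both examples of the introduction have i.i.d. digits. For such designs the answer is complete.

**Corollary 2** *Let $X=\sum_{j\ge1}b_jp^{-j}$, where $p\ge2$ is an integer and the $b_j$ are i.i.d. and non-degenerate in $\{0,\dots,p-1\}^d$. If $\mu$ has a density on some affine subspace, then $\mu$ is good. Otherwise it is not even good for almost all sample sizes.*

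**Proof.** The first claim is Corollary 1 (i). For the second, by Theorem 2 (i), it suffices to show that flatness at almost all scales yields such a density.

For $r\le1$ let $j$ be minimal with $\sqrt d\,p^{-j}\le r/2$, and let $\pi$ be the probability of the word $(b_1,\dots,b_j)$ that occurred. Then

$$\mu^{X,r}\ge\frac{\pi}{a_\mu(X,r)}\,\mu',$$

where $\mu'$ is the image of $\mu$ under a homothety that has ratio at least $1/(2p\sqrt d)$ and maps $[0,1]^d$ into $B(0,1/2)$. The $r$-neighborhoods of the cubes of generation $j$ have bounded overlap, so $\mathbf E\{a_\mu(X,r)/\pi\}$ is bounded in $r$.

Hence there are $c>0$ and views $\mu^{x_i,r_i}\ge c\mu_i'$ that converge to a flat measure. Along a subsequence the homotheties converge too. So a flat measure dominates $c$ times a homothetic copy of $\mu$. □

This excludes the Cantor distribution. It also excludes the distribution of a number with i.i.d. biased binary digits, whose support is $[0,1]$, and the four-corner Cantor distribution ($p=4$, $b_j$ uniform on $\{0,3\}^2$), whose dimension is one.

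**Remark 3.** Fractional dimension is not in itself an obstacle. Let the binary digits of $X$ be independent, the $j$-th being a fair coin if $\lfloor\sqrt j\rfloor$ is even and zero otherwise. Then $\mu$ has dimension $1/2$. At scales deep inside a random block it looks like Lebesgue measure, and deep inside a zero block like $\delta_0$. So $\mu$ is good for almost all sample sizes.

**Remark 4.** The dimension condition in Theorem 2 (ii) cannot be omitted. Let $X=\sum_jb_j4^{-j^2}$ with independent fair bits $b_j$. At almost all scales $\mu$ looks like $\delta_0$.

The points $z$ whose digits first differ from those of $x$ at place $j$ have total mass $2^{-j}$. For all of them $\mu(B(z,|z-x|))$ has the same value, which lies in $[2^{-j},2^{1-j}]$. Hence, for $2^jt\in[5/4,7/4]$,

$$\mu\{z:\mu(B(z,|z-x|))<t\}\in\{2^{-j},2^{1-j}\}.$$

For these $t$, the quantity $D(t)$ of Lemma 2 below is at least $1/7$. By that lemma, (3) fails.

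## 5 An outlook

The equivalence in Theorem 2 disregards a set of sample sizes of logarithmic density zero. Along the full sequence we have the exact condition $\Delta_n\to0$, but our necessary and our sufficient geometric conditions differ. We also have no geometric characterization in dimension zero.

The function $m$ in Theorem 1 (ii) depends on the bandwidth sequence. It would be interesting to know whether a data-driven bandwidth can make (1) consistent for all $\mu$ and $m$.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 1

We begin with the cone argument of Stone (1977). Cover $\mathbb R^d\setminus\{0\}$ by $\gamma_d$ cones, in each of which all angles are less than $\pi/3$. If $u,v$ lie in one such cone $C$ and $|u|\le|v|$, then $|v-u|<|v|$.

Given $X_i=x$, put $\varrho(z)=|z-x|$ on $x+C$ and $\varrho=\infty$ elsewhere. Then $S_i\cap(x+C)\subseteq\{z:\varrho(z)<\min_{j\ne i}\varrho(X_j)\}$. The measure of this set is stochastically smaller than the minimum of $n-1$ independent uniform variables. Therefore

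$$\rho_n\le\gamma_d,\qquad\sum_{i=1}^n\mathbf E\,\mu(S_i)^2\le 2\gamma_d^2/n. \tag{4}$$

*Proof of (i).* Write $h=h_n$ and $K_h=K(\cdot/h)/h$. Given the labelled data, the mean of $\hat f_n$ is $\bar f_n=\sum_i\mu(S_i)K_h(\cdot-Y_i)$, and $\mathbf E\|\hat f_n-\bar f_n\|_2^2\le1/(2Nh)$.

Deleting the $i$-th pair changes $m_n$ only on $S_i$, so it changes $\bar f_n$ by at most $2\mu(S_i)\|K_h\|_2$ in $L_2$. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathbf E(Z-Z_i)^2$ whenever $Z_i$ does not depend on $X_i$ (cf. Boucheron, Lugosi and Massart (2013), Theorem 3.1). Applying it at each $y$ and using (4), we get

$$\mathbf E\|\hat f_n-\mathbf E\hat f_n\|_2^2\le\frac1{2Nh}+\frac{4\gamma_d^2}{nh}\to0 .$$

Moreover,

$$\mathbf E\hat f_n(y)=\int K_h(y-m(x))\,\rho_n(x)\,\mu(dx), \tag{5}$$

so $\int|\mathbf E\hat f_n-f|\le\Delta_n+\int|K_h*f-f|=\Delta_n+o(1)$. For compact $B$, Scheffé's identity gives

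$$\int|\hat f_n-f|\le2\int_{B^c}f+2\int_B|\hat f_n-\mathbf E\hat f_n|+\int|\mathbf E\hat f_n-f| .$$

The middle term tends to zero in mean by the Cauchy–Schwarz inequality, and the first is arbitrarily small.

*Proof of (ii).* Choose $n_j\in\mathcal N$ such that $\Delta_{n_j}$ tends to the limit superior and $4^jh_{n_j}\to0$. Let $A_j=\{\rho_{n_j}>1\}$.

We construct nested partitions of $\mathbb R^d$ into $4^j$ Borel cells, some possibly empty. To each cell we attach a closed interval whose length is the measure of the cell, starting with $\mathbb R^d$ and $[0,1]$. At step $j$, split every cell into its parts inside and outside $A_j$, and then split each part into two sets of equal measure. Subdivide the intervals accordingly. Let $m(x)$ be the unique point common to the intervals of the cells containing $x$. Then $m$ is Borel and $Y$ is uniform.

The function $m$ maps $A_j$ into a union $J_j$ of $4^{j-1}$ intervals of total length $\mu(A_j)$. The probability that $Y$ is within $h_{n_j}$ of one of their endpoints is at most $4^jh_{n_j}$. By (4) and (5),

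$$\mathbf E\int|\hat f_{n_j}-f|\ge2\int_{J_j}(\mathbf E\hat f_{n_j}-f)\ge2\int_{A_j}(\rho_{n_j}-1)\,d\mu-2\gamma_d4^jh_{n_j}=\Delta_{n_j}-o(1).$$

Together with (i), this proves (ii). □

### 6.2 Proof of Theorem 2 (ii) and (iii)

From now on $C$ denotes constants that may change from line to line. Covering $B(z,Rr)$ by balls of radius $r/2$ gives the first of the following standard bounds. Integrating it over $z$ gives the second:

$$\int_{B(z,Rr)}\frac{\mu(dy)}{\mu(B(y,r))}\le C(1+R)^d,\qquad \mathbf E\,\frac{\mu(B(X,Rr))}{\mu(B(X,r))}\le C(1+R)^d. \tag{6}$$

Since $a_\mu(y,r)\ge\mu(B(y,r/2))/2$, both also hold with $a_\mu$ in the denominator.

For $0<t<1$ let $r_t(x)=\min\{r:\mu(B(x,r))\ge t\}$. This function is positive and 1-Lipschitz in $x$. Define

$$\tau(z,x)=(1-U)\,\mu(B^\circ(z,|z-x|))+U\,\mu(B(z,|z-x|)).$$

For each $z$, the variable $\tau(z,X)$ is uniform on $[0,1]$. If $G^-$ and $G^+$ denote the masses of the open and the closed ball, then $\sum_{i=1}^n(1-G^+)^{i-1}(1-G^-)^{n-i}=n\,\mathbf E(1-\tau(z,x))^{n-1}$. Hence

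$$\rho_n(x)=\mathbf E\,\psi_n(\tau(X,x)),\qquad\psi_n(v)=n(1-v)^{n-1}. \tag{7}$$

**Lemma 1** *Suppose that $n_i\to\infty$, that $\mu(B(x_i,r_i/2))<1/n_i\le\mu(B(x_i,r_i))$, and that $\mu^{x_i,r_i}$ converges to a flat measure other than $\delta_0$. Then $\liminf\rho_{n_i}(x_i)\ge1$.*

**Proof.** The numbers $n_ia_\mu(x_i,r_i)$ are bounded away from $0$ and $\infty$. Passing to subsequences, we may assume that $\eta_i=n_i\mu(x_i+r_i\,\cdot)$ converges to a positive multiple $\eta$ of the flat measure. By (7),

$$\rho_{n_i}(x_i)\ge\int\big(1-\eta_i(B(z,|z|))/n_i\big)^{n_i-1}\,\eta_i(dz).$$

The mass of a closed ball is jointly upper semicontinuous in the measure, the center and the radius. So the limit inferior is at least

$$\int e^{-\eta(B(z,|z|))}\,\eta(dz)=\int e^{-\eta(B(0,|z|))}\,\eta(dz)=1.\qquad□$$

Part (iii) follows by taking the radii $r_{1/n}(x)$ and using dominated convergence.

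For (ii), fix $\delta>0$ and call $n$ *bad for $x$* if $\rho_n(x)<1-\delta$. Let $W(x,r)$ be the sum of $1/n$ over the bad $n$ with $\mu(B(x,r/2))<1/n\le\mu(B(x,r))$. Then

$$W(x,r)\le\mu(B(x,r))+\log\frac{\mu(B(x,r))}{\mu(B(x,r/2))}. \tag{8}$$

Let $r_i\to0$, and let $\mu^{x_i,r_i}$ converge to a flat measure. Since $\mu$ is non-atomic, $\mu(B(x_i,r_i))\to0$. Thus $W(x_i,r_i)\to0$, by (8) if the limit is $\delta_0$ and by Lemma 1 otherwise. Consequently $W(X,e^{-LU})\to0$ in probability. By (6) and (8) these variables are uniformly integrable, so

$$\mathbf E\int_0^LW(X,e^{-s})\,ds=o(L).$$

Let $G_\alpha$ be the set of $x$ such that $\mu(B(x,1/2))\ge\alpha$ and $\mu(B(x,r))\le r^\alpha$ for all $r\le\alpha$. By the dimension condition, $\mu(G_\alpha)\to1$ as $\alpha\to0$.

For $x\in G_\alpha$ and $n_0(\alpha)\le n\le e^{\alpha L}$, the interval $[r_{1/n}(x),2r_{1/n}(x))$ lies in $[e^{-L},1]$. If $n$ is bad for $x$, it is counted in $W(x,r)$ for all $r$ in this interval. Hence

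$$\sum_{n\le e^{\alpha L}}\frac1n\,\mathbf P\{X\in G_\alpha,\ n\text{ is bad for }X\}=o(L).$$

Since $\Delta_n\le2\delta+2\mathbf P\{n\text{ is bad for }X\}$, and $\alpha$ and $\delta$ are arbitrary, (3) follows. □

### 6.3 Proof of Theorem 2 (i)

We show that under (3) every limit of $\nu_L$ has a reciprocity property: the rank of $z$ among the neighbors of $x$ equals the rank of $x$ among the neighbors of $z$. We then show that this property forces flatness.

Put $q_t(z,x)=\mathbf P\{\tau(z,x)<t\}$, so that $\int q_t(z,x)\,\mu(dx)=t$, and

$$D(t)=\int\Big|\frac1t\int q_t(z,x)\,\mu(dz)-1\Big|\,\mu(dx).$$

**Lemma 2** *If (3) holds, then $\int_{e^{-L}}^1D(t)\,dt/t=o(L)$.*

**Proof.** We use Karamata's method. The linear map

$$(\mathcal T\psi)(x)=\mathbf E\,\psi(\tau(X,x))-\int_0^1\psi$$

from $L_1[0,1]$ to $L_1(\mu)$ has norm at most 2. Also, $\Delta_n=\|\mathcal T\psi_n\|$ and $D(t)=\|\mathcal T(1_{[0,t)}/t)\|$.

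Given $\delta>0$, the Weierstrass theorem yields a finite sum $\sum_{j\ge1}c_j\,je^{-jv}$ within $\delta$ of $1_{[0,1]}$ in $L_1(0,\infty)$. Rescaling by $n=\lfloor1/t\rfloor$ gives $\|1_{[0,t)}/t-\sum_jc_j\psi_{jn}\|_1\le2\delta$ for small $t$. So $D(t)\le4\delta+\sum_j|c_j|\Delta_{jn}$. Finally, (3) gives $\sum_{n\le e^L}\Delta_{jn}/n=o(L)$ for each $j$. □

**Lemma 3** *The distributions of the $\nu_L$ are tight. Let $\nu$ be a limit in distribution along a sequence $L\to\infty$. Then $0\in\operatorname{supp}\nu$ almost surely, and for all $R,\varepsilon>0$ and Borel $\Phi\ge0$,*

$$\mathbf E\,\nu(B(0,R))\le C(1+R)^d,\qquad\nu^{0,\varepsilon}\overset{\mathcal D}{=}\nu, \tag{9}$$

$$\mathbf E\int_{B(0,R)}\Phi(\nu^{x,\varepsilon})\,\nu(dx)\le C(1+R)^d\,\mathbf E\,\Phi(\nu). \tag{10}$$

**Proof.** Tightness and the first part of (9) follow from (6). By (6), $\mathbf E\{1/\nu_L(B(0,\delta))\}$ is also bounded in $L$ for each $\delta$, so $0\in\operatorname{supp}\nu$. The map $\nu\mapsto\nu^{0,\varepsilon}$ is continuous at such measures, and it shifts $LU$ by a constant. This gives the second part of (9).

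For bounded continuous $\Phi\ge0$, (6) yields

$$\iint_{|z-x|<Rr}\frac{\Phi(\mu^{z,r})}{a_\mu(x,r)}\,\mu(dz)\,\mu(dx)\le C(1+R)^d\,\mathbf E\,\Phi(\mu^{X,r}).$$

Averaged over $r$, this is (10) for $\nu_L$, with $\varepsilon=1$ and an open ball. It passes to the limit because the integral in (10), taken over an open ball, is lower semicontinuous in $\nu$. As an inequality between finite measures on $\mathcal M$, it extends to Borel $\Phi$. For general $\varepsilon$, apply it to $\nu\mapsto\Phi(\nu^{0,\varepsilon})$ and use (9). □

**Lemma 4** *If (3) holds, then every limit $\nu$ in Lemma 3 almost surely satisfies*

$$\nu(B^\circ(x,|x-z|))\le\nu(B(z,|x-z|))\quad\text{for all }x,z\in\operatorname{supp}\nu. \tag{11}$$

**Proof.** Let $T$ be independent of $X$, with $\log(1/T)$ uniform on $[0,(d+1)L]$. Define the measure

$$\pi_L(dt,dz,dx)=\frac1t\big(q_t(z,x)-q_t(x,z)\big)_+\,\mathbf P\{T\in dt\}\,\mu(dz)\,\mu(dx).$$

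Its $(t,z)$-marginal is dominated by the distribution of $(T,X)$. It is concentrated on the set where $r_t(x)\le|x-z|\le r_t(z)$. Put $\tilde r_t=r_t+e^{-2L}$.

*In the first step* we show that, for $0<\delta<1$,

$$\pi_L\{\tilde r_t(x)\le(1-\delta)\,\tilde r_t(z)\}\to0\quad(L\to\infty). \tag{12}$$

Fix $M,A>1$. We discard the values $t\ge1/(2M)$, whose probability tends to zero. Set

$$u_t=\frac{\tilde r_{Mt}}{\tilde r_t},\qquad v_t=\frac{r_t}{\tilde r_{Mt}},\qquad\varphi_t=\min(\log u_t,A).$$

The symmetric kernel $\min(q_t(z,x),q_t(x,z))$ integrates $\varphi_t(x)-\varphi_t(z)$ to zero. Therefore

$$\int(\varphi_t(x)-\varphi_t(z))\,d\pi_L=\mathbf E\,\frac1T\iint(\varphi_T(x)-\varphi_T(z))\,q_T(z,x)\,\mu(dz)\,\mu(dx)\le A\,\mathbf ED(T).$$

If $v_t(z)>1/2$, then $\varphi_t(z)\le\log2\le2v_t(z)$. If $v_t(z)\le1/2$, the Lipschitz property gives $\tilde r_{Mt}(x)\ge(1-v_t(z))\,\tilde r_{Mt}(z)$, and hence

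$$\log u_t(x)\ge\log u_t(z)+\log\frac{\tilde r_t(z)}{\tilde r_t(x)}-2v_t(z).$$

Thus $\varphi_t(x)-\varphi_t(z)+2v_t(z)\ge0$ holds $\pi_L$-almost everywhere. On the set in (12) this expression is at least $\delta$, provided that $v_t(z)\le1/2$ and $\log u_t(z)\le A-1$. So the measure in (12) is at most

$$\frac{A\,\mathbf ED(T)+2\,\mathbf Ev_T(X)}\delta+2\,\mathbf Ev_T(X)+\mathbf P\{\log u_T(X)>A-1\}+o(1). \tag{13}$$

By Lemma 2, $\mathbf ED(T)\to0$. By telescoping,

$$\int_0^{1/(2M)}\log u_t(z)\,\frac{dt}t\le\log M\cdot\big(2L+\log\tilde r_{1/2}(z)\big).$$

Markov's inequality, applied conditionally on $X$, shows that the probability in (13) has limit superior at most $\log M/(A-1)$.

To bound $\mathbf Ev_T(X)$, fix $J>1$ and $R_0$, and suppose that $r_{1/2}(z)\le R_0$ and $v_t(z)>1/J$. Then $e^{-2L}/J<r_t(z)\le R_0$ and $r_{Mt}(z)<Jr_t(z)$. So for one of $2L+O(1)$ integers $j$ we have

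$$\mu(B(z,e^j))<t\le\mu(B(z,Je^{j+1}))/M .$$

By (6) and the inequality $\log y\le y$, the $dt/t$-measure of this interval has mean at most $CJ^d/M$ over $z$. Letting $R_0\to\infty$, we get $\limsup_L\mathbf Ev_T(X)\le1/J+CJ^d/M$. Now let $L$, $A$, $M$ and $J$ tend to infinity in (13), in this order. This proves (12).

*In the second step* we pass to the limit. For $R>1$, let $I_R(\nu)$ be the $dt\,\nu(dz)\,\nu(dx)$-measure of the set where

$$\frac1R<t<R,\qquad|x|,|z|<R,\qquad|x-z|>\frac1R,$$

$$\nu(B(z,|x-z|))<t<\nu\big(B^\circ(x,(1-1/R)|x-z|)\big).$$

These conditions are open in $(\nu,t,z,x)$. So $I_R$ is lower semicontinuous, and if (11) fails, then $I_R(\nu)>0$ for some integer $R$. It therefore suffices to show that $I_R(\nu_L)\to0$ in probability.

Let $e^{-L}\le r\le1$ and $a=a_\mu(y,r)$. In the original coordinates, $I_R(\mu^{y,r})$ is $a^{-3}$ times the $dt\,\mu(dz)\,\mu(dx)$-measure of a set on which

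$$a/R<t<Ra,\qquad|z-y|<Rr,\qquad r/R<|x-z|<2Rr,$$

$$q_t(z,x)=1,\qquad q_t(x,z)=0,\qquad r_t(x)\le(1-1/R)|x-z|,\qquad|x-z|\le r_t(z).$$

For large $L$, this set lies in the set in (12) with $\delta=1/(2R)$.

By (6), the event $a_\mu(X,e^{-LU})\ge Re^{-(d+1)L}$ has probability tending to one. On this event, $t$ lies in the range of $T$. Use $a^{-3}\le R^2t^{-2}a^{-1}$, integrate over $y$ by (6), and integrate over $\log r$, which is confined to an interval of length $\log(2R^2)$. This bounds the expectation of $I_R(\nu_L)$ on the event by a constant, depending on $R$, times the measure in (12). □

By tightness, the next lemma completes the proof of Theorem 2.

**Lemma 5** *A random $\nu\in\mathcal M$ with $0\in\operatorname{supp}\nu$ that satisfies (9), (10) and (11) is almost surely flat.*

**Proof.** *Step 1: the span.* Let $V$ be the linear span of $\operatorname{supp}\nu$. The dimension of the span of $\operatorname{supp}\nu\cap B^\circ(0,\varepsilon)$ is monotone in $\varepsilon$, and by (9) its distribution does not depend on $\varepsilon$. So almost surely this span is $V$ for all $\varepsilon$.

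If $V=\{0\}$, then $\nu=\delta_0$. All views $\nu^{x,\varepsilon}$ with $x\in\operatorname{supp}\nu$ have the same span $V$, so we may condition on $V\ne\{0\}$. Then, almost surely,

$$\xi_j(\nu):=\min_{e\in V,\,|e|=1}\int\langle y,e\rangle^2\chi(jy)\,\nu(dy)>0\qquad(j\in\mathbb N).$$

*Step 2: a selection principle.* Let $\mathbf Q$ be the restriction of $\mathbf P(d\nu)\,\nu(dx)\,\nu(dz)$ to the set where $|x|,|z|\le R$ and $\nu(B(0,R))\le R'$. It is finite and symmetric in $x$ and $z$. Since $R$ and $R'$ are arbitrary, statements that hold $\mathbf Q$-almost everywhere hold for almost all triples $(\nu,x,z)$.

Call a family of events $E(c,\varepsilon)$, with $0<c\le1$ and $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, *likely* if

$$\lim_{c\to0}\ \sup_\varepsilon\ \mathbf Q(E(c,\varepsilon)^c)=0 .$$

Given countably many likely families $E_i$, almost every triple admits constants $c_i$ and a sequence $\varepsilon_k\to0$ such that it lies in $E_i(c_i,\varepsilon_k)$ for all $i$ and $k$. Indeed, choose $c_i$ so that the supremum is at most $\delta2^{-i}$. By Fatou's lemma, outside a set of measure at most $\delta$, the event $\bigcap_iE_i(c_i,\varepsilon)$ occurs for infinitely many $\varepsilon$.

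By (10), the following families are likely for each $j$:

$$\xi_j(\nu^{x,\varepsilon})\ge c,\qquad\nu^{x,\varepsilon}(B(0,j))\le1/c. \tag{14}$$

In particular, $\limsup_{\varepsilon\to0}\xi_1(\nu^{x,\varepsilon})>0$ for $\nu$-almost all $x$. If $\Gamma$ is a $C^1$ hypersurface of $V$ (a point when $\dim V=1$), then $\xi_1(\nu^{x,\varepsilon})\to0$ at every $\nu$-density point of $\Gamma$. Hence, almost surely, $\nu$ vanishes on all such hypersurfaces. These include the spheres of $V$, so (11) becomes

$$\nu(B(x,|x-z|))=\nu(B(z,|x-z|))\qquad(x,z\in\operatorname{supp}\nu). \tag{15}$$

*Step 3: thin shells.* Let $\lambda_x$ be the image of $\nu$ under $w\mapsto|w-x|$. It has no atoms. For a pair $(x,z)$ put $r=|x-z|$ and $s(\varepsilon)=\lambda_x[r-\varepsilon,r+\varepsilon]$. We claim that the following families are likely for each $j$:

$$\min\big(\lambda_x[r-\varepsilon/j,\,r],\ \lambda_x[r,\,r+\varepsilon/j]\big)\ge c\,s(j\varepsilon), \tag{16}$$

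$$s(c\varepsilon)\le s(3\varepsilon)/j. \tag{17}$$

For (16), fix $\nu$ and $x$, and cover $[0,2R]$ by consecutive intervals $I$ of length $\varepsilon/j$. Let $I^+$ be the $j\varepsilon$-neighborhood of $I$. The set of $r\in I$ with $\lambda_x[r,r+\varepsilon/j]<c\lambda_x(I^+)$ has $\lambda_x$-measure at most $c\lambda_x(I^+)$, as one sees by letting $r$ decrease to its infimum. The same holds for the left interval. Summing over $I$, we find that (16) fails on a set of $z$ of measure at most $C_j\,c\,\nu(B(0,3R+j+1))$, whatever $\varepsilon$ is. Dominated convergence gives the claim.

For (17), call $z$ *heavy* if it fails. Let $y\in\operatorname{supp}\nu$ with $|y-x|\ge\varepsilon/c$. The distances from $x$ to the points of $B(y,\varepsilon)$ lie in an interval of length $2\varepsilon$. Let $I^+$ be its $\varepsilon$-neighborhood. For a heavy point of this ball, $[r-c\varepsilon,r+c\varepsilon]\subseteq I^+$ has mass greater than $\lambda_x(I^+)/j$. Fewer than $j$ such intervals can be disjoint. So the heavy points of $B(y,\varepsilon)$ lie in at most $j$ shells around $x$ of width $4c\varepsilon$. Inside $B(y,\varepsilon)$, each shell lies in a slab of width $5c\varepsilon$.

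Let $\omega_c(\nu)$ be the supremum of the masses of $B(0,1)$ intersected with a slab of $V$ of width $5c$. Hyperplanes of $V$ are null, so $\mathbf E\,\omega_c(\nu)\to0$ as $c\to0$, by compactness and (9). Let $Z$ be the set of heavy $z\in B(0,R)$ with $|z-x|\ge2\varepsilon/c$ and $\nu(B(z,2\varepsilon))\le A\,\nu(B(z,\varepsilon))$. Fubini's theorem gives

$$\nu(Z)\le A\int\frac{\nu(Z\cap B(y,\varepsilon))}{\nu(B(y,\varepsilon))}\,\nu(dy)\le Aj\int_{B(0,R+1)}\omega_c(\nu^{y,\varepsilon})\,\nu(dy).$$

By (10), and since $\mathbf Q\{x=z\}=0$,

$$\limsup_{\varepsilon\to0}\mathbf Q\{z\text{ is heavy}\}\le C\Big(Aj\,\mathbf E\,\omega_c(\nu)+\mathbf P\{\nu(B(0,2))>A\,\nu(B(0,1))\}\Big).$$

This tends to zero as $c\to0$ and then $A\to\infty$. For each fixed $\varepsilon$, the measure of the heavy set also decreases to zero with $c$. So (17) is likely.

*Step 4: typical pairs.* From now on fix a typical $\nu$. Let $\sigma_{x,r}$ be a jointly measurable version of the conditional distribution, under $\nu$, of the direction $(w-x)/|w-x|$ given $|w-x|=r$. Let $b_{x,r}\in V$ be its mean.

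Almost every pair $(x,z)$ has two properties. First, $e=(z-x)/r$ lies in the support of $\sigma_{x,r}$. Second, by the differentiation theorem for $\lambda_x$,

$$\frac1{s(\varepsilon)}\int_{r-\varepsilon}^{r+\varepsilon}\Big|\int\phi\,d\sigma_{x,r'}-\int\phi\,d\sigma_{x,r}\Big|\,\lambda_x(dr')\to0\quad(\varepsilon\to0) \tag{18}$$

for all $\phi$ in a countable dense set of continuous functions on the unit sphere.

By the theorems of Egorov and Lusin, almost all pairs are covered by countably many compact sets $E\subseteq(\operatorname{supp}\nu)^2$ on which $\sigma_{x,|x-z|}$ is continuous and (18) is uniform for each $\phi$. By Fubini's theorem, almost every $(x,z)$ lies in such an $E$ with $x$ a $\nu$-density point of $\{x':(x',z)\in E\}$.

Fix a pair such that both $(x,z)$ and $(z,x)$ have these properties. By Step 2 we may also fix $\varepsilon_k\to0$ along which (14), (16) and (17) hold for both pairs and all $j$, with constants $c$ independent of $k$. We pass to subsequences freely. Write $\sigma=\sigma_{x,r}$ and $b=b_{x,r}$, and mark by a star the objects belonging to $(z,x)$.

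By (14), $\nu^{x,\varepsilon_k}$ converges to a measure whose support $\Sigma$ is such that $\Sigma\cap B(0,1/j)$ spans $V$ for every $j$. Since $x$ is a density point, each $u\in\Sigma$ is a limit of vectors $u_k$ with

$$x_k=x+\varepsilon_ku_k,\qquad(x_k,z)\in E .$$

Put $r_k=|z-x_k|=r-\varepsilon_k\langle u,e\rangle+o(\varepsilon_k)$.

*Step 5: moving the center.* Let $\Lambda_k$ be the image of $\nu/s(\varepsilon_k)$ under

$$w\mapsto(y,\theta)=\Big(\frac{|w-x|-r}{\varepsilon_k},\ \frac{w-x}{|w-x|}\Big).$$

By (16) these measures are locally bounded. By (18) they converge vaguely to a product $\ell\otimes\sigma$, and $\ell\{0\}=0$ by (16) and (17).

Define $\Lambda_k'$ in the same way with $x_k,r_k$ in place of $x,r$, keeping the normalization $s(\varepsilon_k)$. The new first coordinate differs from $y$ by at most $2|u_k|$. For bounded $y$, the new coordinates are

$$\big(y-\langle u,\theta-e\rangle,\ \theta\big)+o(1). \tag{19}$$

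So $\Lambda_k'$ converges to the image of $\ell\otimes\sigma$ under this shear. On the other hand, $(x_k,z)\in E$. By continuity and uniformity on $E$, the limit of $\Lambda_k'$ is again a product with second factor $\sigma$.

Thus, for continuous $g$ with compact support, $\int g(y-\langle u,\theta-e\rangle)\,\ell(dy)$ is $\sigma$-almost everywhere constant in $\theta$. By continuity it is constant on the support of $\sigma$, which contains $e$. Hence $\ell$ is invariant under translation by $\langle u,\theta-e\rangle$ for all $u\in\Sigma$ and $\theta\in\operatorname{supp}\sigma$.

If $\sigma\ne\delta_e$, these translations include arbitrarily small nonzero ones. In view of the normalization we obtain a dichotomy:

$$\sigma=\delta_e,\qquad\text{or}\qquad\ell\text{ is one half of Lebesgue measure.} \tag{20}$$

In both cases (19) gives

$$\frac{\nu(B(x_k,r_k))-\nu(B(x,r))}{s(\varepsilon_k)}\to\frac12\langle u,b-e\rangle. \tag{21}$$

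Indeed, the left side is the integral of $1\{y\le\langle u,\theta-e\rangle+o(1)\}-1\{y\le0\}$ with respect to $\Lambda_k$. In the second case of (20), it tends to $\frac12\int\langle u,\theta-e\rangle\,\sigma(d\theta)$. In the first case $b=e$, and it tends to zero because $\ell\{0\}=0$.

*Step 6: reciprocity.* Put $\kappa_k=s^*(\varepsilon_k)/s(\varepsilon_k)$. By (15), the left side of (21) equals

$$\kappa_k\cdot\frac{\nu(B(z,r_k))-\nu(B(z,r))}{s^*(\varepsilon_k)}. \tag{22}$$

Choose $u\in\Sigma$ with $\langle u,e\rangle\ne0$. By (16) for $(z,x)$, the fraction in (22) stays away from zero. So $\kappa_k$ is bounded, and $\kappa_k\to0$ if $\sigma=\delta_e$. Exchanging $x$ and $z$ shows that $1/\kappa_k$ is bounded as well. Hence $\sigma\ne\delta_e$, and likewise $\sigma^*\ne\delta_{-e}$. We may assume that $\kappa_k\to\kappa\in(0,\infty)$.

By (20), $\ell^*$ is one half of Lebesgue measure. So (22) tends to $-\kappa\langle u,e\rangle/2$ for every $u\in\Sigma$. Since $\Sigma$ spans $V$, comparison with (21), and the same argument for $(z,x)$, give

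$$b=(1-\kappa)\,e,\qquad b^*=-(1-1/\kappa)\,e .$$

In particular, for almost every pair,

$$\langle b,e\rangle>0\quad\text{implies}\quad|b|<1\ \text{ and }\ |b^*|=\frac{|b|}{1-|b|}. \tag{23}$$

Let $\beta\le1$ be the essential supremum of $|b|$ under $\nu\otimes\nu$. By symmetry it is also that of $|b^*|$. Given $x$ and $r$, the conditional mean of $\langle b,e\rangle$ is $|b|^2$. So if $\beta>0$, the pairs with $|b|>\beta/(1+\beta)$ and $\langle b,e\rangle>0$ have positive measure. For these pairs (23) gives $|b^*|>\beta$, a contradiction. Therefore $b=0$ almost everywhere.

*Step 7: conclusion.* By (9), $\nu$ has at most polynomial growth. The function

$$F(x)=\int e^{-|x-w|^2}\,\nu(dw)$$

is real analytic on $V$. By Step 6, $\nabla F(x)=2\int re^{-r^2}b_{x,r}\,\lambda_x(dr)=0$ for $\nu$-almost all $x$.

Suppose that $F$ is not constant. Then each critical point lies in one of the countably many hypersurfaces $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$ with $|\alpha|\ge1$. These are $\nu$-null by Step 2, which is impossible. So $F$ is constant. Taking Fourier transforms shows that $\nu$ is a multiple of Lebesgue measure on $V$. □
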